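# Sample Complexity of Randomized Kinodynamic Planners with Model-free State-based Steering

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinodynamic planner with state-based steering joins sampled states by an interpolated curve and keeps the curve if inverse dynamics accepts it. Completeness theorems do not say which interpolation to prefer. We ask which one needs the fewest samples when the solution has a small clearance $\delta$.

We consider fully actuated systems with $n$ degrees of freedom and a smooth solution whose velocity and acceleration never vanish together. The planner samples uniformly, with a goal bias, and tries every node as a parent. The interpolation matches both end states and learns about the dynamics only through acceptance or rejection. Up to a logarithmic factor, the best worst-case number of samples is $\delta^{-(5n-1)}$ for fixed deterministic semialgebraic formulas and $\delta^{-(7n-1)/2}$ for randomized cubics. Over all interpolations, its exact order is $\delta^{-(10n-1)/3}$ for $n\ge2$ and $\delta^{-3}/\log(1/\delta)$ for $n=1$. An explicit random quartic attains this order, so higher degrees and adaptivity gain at most a constant factor.

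On a pendulum pumped between two fixed amplitudes under a torque bound $\tau$, constant-acceleration interpolation needs $\Omega(\tau^{-5})$ samples, while a Bezier curve of random duration needs $O(\tau^{-4}\log(1/\tau))$.

## 1. Introduction

The *sample complexity* of a randomized planner is the expected number of states it draws before finding a solution. It refines probabilistic completeness, which only says that the planner eventually succeeds. The difference matters most when actuation is barely sufficient, since two complete planners may then need very different numbers of samples.

Caron, Pham and Nakamura [1] studied planners that interpolate between states and then check torques by inverse dynamics. They proposed *second-order continuity* (SOC) as a design rule for the interpolation. On a low-torque pendulum, their constant-acceleration interpolation SOC1 found a solution, while Bezier curves of fixed duration did not. This raises a quantitative question: **among all interpolations that do not know the dynamics, which needs the fewest samples?**

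We answer it in the worst case over fully actuated problems having a smooth, nowhere stationary solution with clearance $\delta$ (Section 3). When every node is tried as a parent and end states are matched exactly, the best exponents of $1/\delta$ are the following.

| Interpolations allowed | Exponent | Attained by |
|---|---|---|
| one deterministic semialgebraic formula | $5n-1$ | an extension of SOC1 to $n$ joints |
| cubics, possibly random and adaptive | $(7n-1)/2$ | a Bezier curve of random duration |
| all curves, possibly random and adaptive | $(10n-1)/3$ | a random quartic |

Thus one random number per edge gains a power of $1/\delta$ over every fixed closed formula, and degree four is enough in every dimension. The gap between SOC1 and a random Bezier curve already appears on the pendulum (Section 4).

## 2. Background

### 2.1. Randomized planners

We use the extension loop of [1]. The roadmap starts as $V=\{x_{\rm init}\}$ in a set $\mathcal X$ of free states.

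> **Algorithm 1.** Repeat until $x_{\rm goal}\in V$:
> 1. With probability $1/2$ let $x'=x_{\rm goal}$. Otherwise draw $x'$ uniformly from $\mathcal X$.
> 2. For each $x\in\mathrm{PARENTS}(x',V)$, call $\mathrm{INTERPOLATE}(x,x')$ once. If the result is admissible, add this edge and the node $x'$ to the roadmap.

Let $N$ be the number of iterations. Our upper bounds take $\mathrm{PARENTS}(x',V)=V$. Our lower bounds hold for every rule that returns a nonempty subset of $V$, including nearest-neighbor rules.

### 2.2. Steering methods

Analytical steering solves a boundary value problem for the given system, and control-based steering integrates its equations of motion. State-based steering can be *model-free*: the curve is built from its end states, and the dynamics is used only to test it.

The main SOC condition of [1] asks the interpolated acceleration to equal a difference quotient of the end states, up to an error $O(\|x'-x\|)$. It leaves this error free. Our gains come from choosing it at random.

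### 2.3. Previous works

For control-based steering, Kunz and Stilman [2] showed that RRT can be incomplete with a fixed time step and best-input extension. Li et al. [3] and Kleinbort et al. [4] obtained guarantees with random controls and durations, and Deshpande and How [5] gave finite-sample guarantees for flat systems. These planners use the model to generate their edges.

Among planners that connect sampled states, Schmerling et al. [6] proved convergence rates for linear systems with unbounded controls and optimal steering. Duong et al. [7] gave a trajectory-tracing analysis for flat systems. Each of these works analyzes a given steering function. In geometric planning, where edges are line segments, Tsao et al. [8] determined the order of the number of samples needed for clearance $\delta$.

Sampling the duration or coefficients of a polynomial and then testing feasibility is established practice [9, 10, 11]. We do not claim that idea. To our knowledge, however, neither a lower bound valid for all interpolations nor an optimal interpolation was known.

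Our proof borrows several devices. The chain of target sets follows [12, 1], and their unequal sizes in position and velocity follow [13, 6]. As in [8], the lower bound comes from the difficulty of leaving the start. Averaging over a random problem is Yao's method [14].

### 2.4. Terminology

A *state* is a pair $x=(q,v)\in\mathbb R^{2n}$. A *trajectory* is a $C^1$ map $\beta:[0,T]\to\mathbb R^n$, $T>0$, with piecewise continuous acceleration, taken right-continuous. It is *admissible* if its states lie in $\mathcal X$ and its controls lie in the set $\mathcal U_{\rm adm}$. Its *jet* is $(\beta,\dot\beta,\ddot\beta)$. Norms are Euclidean.

In Section 3 and the appendix, $c$ and $C$ denote positive constants that depend only on $n$ and on the bound $K\ge1$ below. They may change from line to line.

## 3. Sample Complexity Theorem

### 3.1. System assumptions

**Assumption 1 (Full actuation).** The control along a trajectory is
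$$u=\Phi(q,\dot q,\ddot q):=\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf g(q),\tag{1}$$
and $\mathcal X$ has volume at most $K$.

**Assumption 2 (Regular solution).** There is a $C^5$ admissible trajectory $\gamma:[0,L]\to\mathbb R^n$ from $x_{\rm init}$ to $x_{\rm goal}$, with $L\ge1/K$, such that at all times
$$\|\gamma^{(k)}\|\le K\quad(1\le k\le5),\qquad \|\dot\gamma\|+\|\ddot\gamma\|\ge 1/K.$$

**Assumption 3 (Clearance).** At every time, the balls of radius $\delta$ around the state and the control of $\gamma$ lie in $\mathcal X$ and $\mathcal U_{\rm adm}$ respectively. Moreover, $\Phi$ is $K$-Lipschitz on the unit ball around each jet of $\gamma$.

The solution may start at rest, end at rest and reverse direction. By Assumption 3, a trajectory is admissible if each of its jets is within $\delta/K$ of some jet of $\gamma$, where we take $\delta\le1$. We write $\mathcal P(\delta)$ for the set of problems satisfying Assumptions 1–3 with $L\le K$.

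### 3.2. Interpolation assumptions

**Assumption 4 (Exactness).** $\mathrm{INTERPOLATE}(x,x')$ either fails or returns a trajectory with initial state $x$ and final state $x'$.

**Assumption 5 (No model).** The output may depend measurably on $\mathcal X$, $x_{\rm init}$, $x_{\rm goal}$, $\delta$, $K$, random bits, the samples so far, and the outcomes (accepted or rejected) of earlier calls. It has no other access to the system.

An interpolation is *cubic* if it only returns polynomials of degree at most three in time. It is *closed-form* if it is one deterministic function of $(x,x')$, not retuned with $\delta$, whose graph $\{(x,x',T,t,\beta(t)):0\le t\le T\}$ is semialgebraic. This covers all formulas built from arithmetic operations, roots and case distinctions, in particular SOC1 and Bezier curves of fixed duration.

We now define the interpolations that attain our bounds. For $x=(q,v)$ and $x'=(q',v')$, put $\Delta q=q'-q$, $\Delta v=v'-v$ and $\bar v=(v+v')/2$. The quartic that joins $x$ to $x'$ in time $T$ and has fourth derivative $s\in\mathbb R^n$ is
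$$Q_{T,s}(t)=q+vt+\frac{\Delta v}{2T}t^2+\frac{T\bar v-\Delta q}{T^3}(2t^3-3Tt^2)+\frac{s}{24}t^2(T-t)^2.\tag{2}$$
For $s=0$ it is the cubic Bezier curve. Given $\xi\in\mathbb R$, we choose the duration
$$T=T_0+\xi\,\frac{T_0^3}{\|\bar v\|},\qquad T_0=\frac{\langle\Delta q,\bar v\rangle}{\|\bar v\|^2}.\tag{3}$$
The call fails if $\bar v=0$, $T_0\le0$ or $T\le0$. Otherwise it returns $Q_{T,s}$, with parameters chosen as follows.

- $I_1$ takes $\xi=0$ and $s=0$. It is closed-form, and for $n=1$ it is SOC1.
- $I_2$ takes a fresh standard Gaussian $\xi$, and $s=0$. It is cubic.
- $I_3$ takes fresh independent standard Gaussians $\xi$ and $s$.

To remove a final logarithm we use a variant $I_3^*$, in which consecutive edges share some random bits. Cut $\mathbb R$ into $2^k$ intervals of equal standard Gaussian mass, called *bins of level $k$*. Label them by the classical reflected Gray code. Adjacent bins then have $k$-bit words that differ in exactly one position, and the word of a bin extends that of its parent bin. Almost every infinite word $b$ determines a point $G(b)$, which lies in all bins labelled by prefixes of $b$.

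In $I_3^*$, each uniform sample receives a random parity (odd or even) and fair bits at all positions of that parity. The start and goal receive none. For a pair $(x,x')$, fill each position of $b$ with the bit of $x'$ if it has one, otherwise with the bit of $x$ if it has one, and otherwise with a fresh bit. Then proceed as in $I_3$, but with first coordinate $s_1=G(b)$.

None of these four interpolations uses $\delta$, $K$ or the outcomes of earlier calls.

### 3.3. Sample complexity theorem

The proof rests on four lemmas, established in Appendix A. In the first two, $\gamma$ is as in Assumption 2, the numbers $h,\varepsilon>0$ are small enough in terms of $n$ and $K$, and $\varepsilon\le2Kh$. Define the *cell*
$$\mathcal B(t)=\{(q,v):\|q-\gamma(t)\|\le\varepsilon h^2,\ \|v-\dot\gamma(t)\|\le\varepsilon h\},$$
and let $2\mathcal B(t)$ be the cell with both radii doubled.

**Lemma 1.** (a) Let $J\subset[0,L]$ be an interval of length $h/2$, and let $t\in[0,L]$ be within $2h$ of $J$. The set of $t'\in J$ with $\|\dot\gamma(t)+\dot\gamma(t')\|<h/(64K)$ has measure at most $h/8$.

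(b) If $L=mh$ and $w_i=h+\|\dot\gamma(ih)\|$, then $\sum_{i=0}^{m-1}1/w_i\le CLh^{-1}\log(1/h)$.

**Lemma 2.** Let $t,t+T\in[0,L]$ with $h/2\le T\le2h$, and let $x\in2\mathcal B(t)$, $x'\in2\mathcal B(t+T)$.

(a) For $0\le\sigma\le T$, the jets of $Q_{T,s}$ at $\sigma$ and of $\gamma$ at $t+\sigma$ differ by at most $C(\varepsilon+h^3+h^2\|s-\gamma^{(4)}(t)\|)$.

(b) Suppose also that $\|\bar v\|\ge h/(256K)$. Then $|T_0-T|\le Ch^2$, and the value of $\xi$ for which (3) gives $T$ satisfies $|\xi|\le C$. All jets of $Q_{T_0,0}$ are within $Ch$ of the jet of $\gamma$ at $t$.

**Lemma 3.** Let $y_0,\dots,y_{m-1}\in\mathbb R$ satisfy $|y_i-y_{i-1}|\le4^{-\ell}$. There are bins $D_0,\dots,D_{m-1}$ of level $2\ell$ with $y_0\in D_0$ and the following properties for $i\ge1$. The bin $D_i$ contains $y_i$ or $y_{i-1}$, and the words of $D_{i-1}$ and $D_i$ agree at all positions having the parity of $i$.

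The last lemma supplies hard problems. For $\theta=(\theta_0,\dots,\theta_3)\in(\mathbb R^n)^4$, let $P_\theta(z)=\sum_{k=0}^3\theta_kz^k$.

**Lemma 4.** There are constants $\eta>0$ and $K_0$ depending only on $n$, a state $x_{\rm goal}$ with first velocity coordinate at least $1/16$, and smooth maps $F_\theta:\mathbb R\to\mathbb R^n$ for $\theta\in\Theta=[1,1+\eta]^{4n}$, with the following properties.

(a) $F_\theta=P_\theta$ on $[0,1/32]$. On $[0,1]$, the first coordinate of $F_\theta$ is at least $1/2$, and $\|F_\theta\|+\|F_\theta'\|\le C$.

(b) For $K\ge K_0$ and $\delta\le1/4$, the problem of reaching $x_{\rm goal}$ from $x_{\rm init}=0$ with
$$\ddot q-F_\theta(\dot q_1)=u\in[-\delta,\delta]^n,\qquad\mathcal X=[-1,1]^{2n}$$
belongs to $\mathcal P(\delta)$.

Our main result compares interpolations by their worst case.

**Theorem 1.** Fix $n\ge1$ and $K\ge K_0$. For an interpolation $I$ satisfying Assumptions 4 and 5, let $N_I(\delta)$ be the supremum of $\mathbb E N$ over $\mathcal P(\delta)$, when Algorithm 1 tries all parents. Put
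$$\alpha_1=5n-1,\quad\alpha_2=\frac{7n-1}{2},\quad\alpha_3=\frac{10n-1}{3},\qquad
N^*(\delta)=\begin{cases}\delta^{-3}/\log(1/\delta),&n=1,\\ \delta^{-\alpha_3},&n\ge2.\end{cases}$$
The following hold for small enough $\delta$.

1. $N_{I_r}(\delta)\le C\delta^{-\alpha_r}\log(1/\delta)$ for $r=1,2,3$, and $N_{I_3^*}(\delta)\le CN^*(\delta)$.
2. Every $I$ satisfies $N_I(\delta)\ge cN^*(\delta)$.
3. Every cubic $I$ satisfies $N_I(\delta)\ge c\,\delta^{-\alpha_2}$.
4. Every closed-form $I$ satisfies $N_I(\delta)\ge c_I\,\delta^{-\alpha_1}$. In this part, $c_I>0$ and the threshold on $\delta$ may depend on $I$.

*Proof.* We first follow the solution from cell to cell. We then show that, in the hard problems, finding a single admissible edge already takes the stated time.

**Upper bounds for $I_1$, $I_2$ and $I_3$.** Fix $r\in\{1,2,3\}$ and let $\varepsilon=c_0\delta$, with $c_0$ chosen below. Let $h=L/m$, where $m$ is the least positive integer with $h^r\le\varepsilon/K$. Then $h$ is within a factor 2 of $(\varepsilon/K)^{1/r}$, and $\varepsilon\le2Kh$. Set
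$$\rho=\begin{cases}1,&r=1,2,\\ \varepsilon/h^2,&r=3,\end{cases}\qquad p=\varepsilon^{2n}h^{3n-2}\rho^n.$$

Lemma 2 bounds the jet error by $C\varepsilon$ in three situations:

- for $r=1$, on $Q_{T_0,0}$, under the hypothesis of part (b);
- for $r=2$, on $Q_{T,0}$;
- for $r=3$, on $Q_{T,s}$ whenever $\|s-\gamma^{(4)}(t)\|\le C\rho$.

These constants do not depend on $c_0$. We take $c_0$ small enough that all these trajectories are admissible.

Let $J_0=\{0\}$ and $J_i=[ih-h/4,\,ih+h/4]$ for $0<i<m$. At *stage $i$* we hold a node $x\in\mathcal B(t)$ with $t\in J_i$. At stage $m-1$ we also require $\|\dot\gamma(t)+\dot\gamma(L)\|\ge h/(64K)$. Stage $m$ means that the goal is reached. We claim that, conditionally on the past, each iteration passes from stage $i$ to stage $i+1$ with probability at least
$$c\,w_i\,p.\tag{4}$$

Suppose first that $i\le m-2$. Let $W$ be the set of durations $T$ with $t+T\in J_{i+1}$ and $\|\dot\gamma(t)+\dot\gamma(t+T)\|\ge h/(64K)$. If $i=m-2$, impose also the extra condition of stage $m-1$ on $t+T$. Lemma 1(a) gives $|W|\ge h/4$.

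For $T\in W$ and $x'\in\mathcal B(t+T)$, we have both $\|\bar v\|\ge h/(256K)$ and $\|\bar v\|\ge\|\dot\gamma(ih)\|-Ch$. Hence $\|\bar v\|\ge cw_i$.

Let $\mathcal A$ be the set of pairs $(x',\xi)$ for which (3) gives a duration $T\in W$ with $x'\in\mathcal B(t+T)$. For fixed $x'$, the map $\xi\mapsto T$ is affine with slope $T_0^3/\|\bar v\|$. By Fubini's theorem and Lemma 2(b),
$$|\mathcal A|=\int_W\int_{\mathcal B(t+T)}\frac{\|\bar v\|}{T_0^3}\,dx'\,dT\ \ge\ c\,h\,(\varepsilon h^2)^n(\varepsilon h)^n\,\frac{w_i}{h^3}=c\,w_i\,\varepsilon^{2n}h^{3n-2}.$$

On $\mathcal A$ we have $|\xi|\le C$ and $x'\in\mathcal X$, so the joint density of a uniform sample and a Gaussian $\xi$ is at least $c$ there. This proves (4) for $r=2$. For $r=3$, we also require $\|s-\gamma^{(4)}(ih)\|\le\rho$. This has probability at least $c\rho^n$, and it suffices because $Kh\le\rho$. For $r=1$, any sample in the projection of $\mathcal A$ will do, and this projection has volume at least $c|\mathcal A|$.

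Now let $i=m-1$, and suppose that the goal is sampled. For $r=1$ the edge is admissible by Lemma 2(b). For $r=2,3$, note that $x\in2\mathcal B(\tilde t)$ whenever $|\tilde t-t|\le\varepsilon h^2/K$. So Lemma 2 applies to each duration $L-\tilde t$. These durations correspond to an interval of values of $\xi$ inside $[-C,C]$, of length at least $c\varepsilon$. The probability of success is at least $c\varepsilon\rho^n\ge cw_ip$, which completes the proof of (4).

Summing the expected waiting times and applying Lemma 1(b), we obtain
$$\mathbb EN\le\frac{CL\log(1/h)}{hp}\le CL\,\delta^{-\alpha_r}\log(1/\delta).\tag{5}$$
Indeed, $hp=\varepsilon^{2n}h^{3n-1}$ for $r=1,2$, and $hp=\varepsilon^{3n}h^{n-1}$ for $r=3$. The bound (5) does not require $L\le K$.

**Upper bound for $I_3^*$.** Keep the notation of the case $r=3$, and choose $\ell$ with $\rho\le4^{-\ell}<4\rho$. Since $Kh\le\rho$, Lemma 3 applies to $y_i=\gamma_1^{(4)}(ih)$. Each bin $D_i$ meets $[-K,K]$, so it has length at most $C\rho$ when $\delta$ is small. Thus $s_1\in D_i$ implies $|s_1-y_i|\le C\rho$.

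At stage $i$, for $0<i<m$, we now also require that the node has the parity of $i$, and that its bits in the first $2\ell$ positions agree with the word of $D_{i-1}$. By Lemma 3 they then agree with the word of $D_i$.

From such a node, only the $\ell$ bits of the other parity remain to be guessed. With probability at least $2^{-\ell-1}\ge\rho^{1/2}/2$, a new uniform sample has the required parity and bits, and then $s_1\in D_i$. For the goal, fresh bits play the same role. From the start, all $2\ell$ bits must be guessed, which together with the parity has probability at least $\rho/2$.

Therefore (4) holds at stage 0, and it improves by a factor $\rho^{-1/2}$ at all later stages. The expected time after stage 0 is at most
$$C\rho^{1/2}\log(1/\delta)\,/\,(hp).\tag{6}$$
Stage 0 takes expected time at most $C/(hp)$, since $w_0\ge h$. As $\rho\le C\delta^{1/3}$, this proves the bound for $n\ge2$.

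For $n=1$, the same argument is valid, with the same constants, at every scale
$$h=L2^{-k},\qquad\varepsilon^{2/5}\le h\le(\varepsilon/K)^{1/3}.$$
There are at least $c\log(1/\delta)$ such scales. At each of them, $hp=\varepsilon^3$ and $\rho\le\varepsilon^{1/5}$. The events of passing stage 0 at different scales are disjoint, since the proposed duration must lie in $[3h/4,5h/4]$. One of them therefore occurs within expected time $C\delta^{-3}/\log(1/\delta)$. We continue at that scale, and (6) bounds the remaining time by $C\delta^{-3+1/10}\log(1/\delta)$. This proves part 1.

**The first edge.** Consider the problems of Lemma 4. Call a trajectory $\beta:[0,T]\to\mathbb R^n$ from $0$ to $x'=(q',v')\in\mathcal X$ *clocked* if $z=\dot\beta_1$ is strictly increasing. For a clocked trajectory, put $Z=v_1'$ and $\bar Z=\min(Z,1/32)$, and regard the acceleration as a function of $z$. Let $\hat\theta(\beta)$ be the coefficients of the cubic polynomial that agrees with this function at $z=0,\bar Z/4,\bar Z/2,3\bar Z/4$. These definitions do not involve $\theta$.

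Suppose that $\beta$ is admissible for $\theta$. The first coordinate of $F_\theta$ exceeds $1/2$ near $0$ and is at least $1/2$ on $[0,1]$, so $z$ stays nonnegative and $\dot z\ge1/4$. Hence $\beta$ is clocked and $T\le4Z$. For $z<\bar Z$, its acceleration is within $C\delta$ of $P_\theta(z)$. Lagrange interpolation gives
$$\|\hat\theta_k(\beta)-\theta_k\|\le C\delta/Z^k,\qquad k=0,1,2,3.\tag{7}$$

Moreover, $\ddot\beta$ is bounded and varies by at most $C(Z+\delta)$. Thus $\|v'\|\le CZ$ and
$$\Big\|q'-\frac T2v'\Big\|=\Big\|\int_0^T\Big(\frac T2-t\Big)\ddot\beta(t)\,dt\Big\|\le CZ^2(Z+\delta).$$
If $Z\le R\le1$, then $v'$ lies in a ball of radius $CR$. Given $v'$, the point $q'$ lies within $CR^2(R+\delta)$ of the segment from $0$ to $2Rv'$, whose length is at most $CR^2$. So $x'$ belongs to a set $\Omega(R)$, independent of $\theta$ and $\beta$, with
$$|\Omega(R)|\le CR^{3n}(R+\delta)^{n-1}.\tag{8}$$

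**Arbitrary interpolations.** Draw $\theta$ uniformly from $\Theta$. Run a copy of the planner in which every proposal is rejected. By Assumption 5, its samples and proposals are independent of $\theta$. The true run agrees with this copy up to the first admissible proposal.

Fix an iteration of the copy and $R\in\{1,\frac12,\frac14,\dots\}$. By (7), a given proposal with $R/2<Z\le R$ is admissible with probability at most $C\prod_{k=0}^3\min(1,\delta/R^k)^n$ over $\theta$. By (8), a uniform sample therefore yields an admissible edge with $R/2<Z\le R$ with probability at most $Cf(R)$, where
$$f(R)=\begin{cases}
\delta^{2n-1}R^{3n},&R\le\delta,\\
\delta^{2n}R^{3n-1},&\delta\le R\le\delta^{1/2},\\
\delta^{3n}R^{n-1},&\delta^{1/2}\le R\le\delta^{1/3},\\
\delta^{4n}R^{-2n-1},&\delta^{1/3}\le R.
\end{cases}\tag{9}$$
A goal sample yields one with probability at most $C\delta^{4n}$.

The sum of (9) over dyadic $R$ is at most $C/N^*(\delta)$. The logarithm for $n=1$ comes from the third range, where $f$ is constant. Since $4n>\alpha_3$, each iteration of the copy has an admissible proposal with probability at most $C/N^*(\delta)$. A union bound gives $\mathbb P(N\le cN^*(\delta))\le1/2$. Hence some $\theta$ has $\mathbb EN\ge cN^*(\delta)$, which is part 2.

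**Cubic interpolations.** On a cubic trajectory $\ddot z$ is constant, so $\dot z^2=\dot z(0)^2+2\ddot z\,z$ is an affine function of $z$. Let $P$ be the first coordinate of $P_\theta$. If the trajectory is admissible, then $P^2$ is within $C\delta$ of an affine function on $[0,\bar Z]$. But $(P^2)''\ge2PP''\ge4$ there, so
$$\bar Z^2\le P^2(0)-2P^2(\bar Z/2)+P^2(\bar Z)\le C\delta.$$
This excludes a direct edge to the goal and restricts (9) to $R\le C\delta^{1/2}$. The sum is now at most $C\delta^{\alpha_2}$, and the same union bound proves part 3.

**Conclusion of the proof.** Let $I$ be closed-form, and let $\mathcal D$ be the set of $x'\in\mathcal X$ for which $I(0,x')$ is clocked. By the Tarski–Seidenberg theorem, $\mathcal D$ and the map $x'\mapsto(Z,\hat\theta)$ are semialgebraic.

We use three facts about a nonempty semialgebraic set $S$ [15, §2.8]: semialgebraic maps do not increase its dimension, $\dim\overline S=\dim S$, and $\dim(\overline S\setminus S)<\dim S$. The sets
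$$S_1=\hat\theta(\mathcal D)\subset\mathbb R^{4n},\qquad S_2=(Z,\hat\theta_0,\hat\theta_1)(\mathcal D)\subset(0,\infty)\times\mathbb R^{2n}$$
have dimension at most $2n$. Hence $\overline{S_1}$ is a null set in $\mathbb R^{4n}$, and $\overline{S_2}\cap\{Z=0\}$ is a null set in $\mathbb R^{2n}$.

Choose $\theta\in\Theta$ with $\theta\notin\overline{S_1}$ and $(0,\theta_0,\theta_1)\notin\overline{S_2}$. Then there is $\lambda>0$, independent of $\delta$, such that throughout $\mathcal D$,
$$\|\hat\theta-\theta\|\ge\lambda,\qquad Z+\|(\hat\theta_0,\hat\theta_1)-(\theta_0,\theta_1)\|\ge2\lambda.$$

Consider an admissible first edge. If $Z\ge\lambda$, then (7) contradicts the first inequality for small $\delta$. So $Z<\lambda$, and the second inequality together with (7) gives $Z\le C\delta/\lambda$. The sample is thus not the goal, and it lies in $\Omega(C\delta/\lambda)$. By (8), this has probability $O(\delta^{5n-1})$ per iteration, with a constant depending on $\lambda$. Part 4 follows. ∎

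Formula (9) explains the degree four. Longer edges can reach more samples, but they require correct guesses of more derivatives of the force. The balance turns at duration $\delta^{1/3}$, and up to that duration a quartic follows the solution closely enough.

## 4. Sample complexity on the low-torque pendulum

The hard problems above use a velocity-dependent force. We now turn to the benchmark system of [1], in normalized units:
$$\ddot q+\sin q=u,\qquad|u|\le\tau,\qquad\mathcal X=[-\pi,\pi]\times[-3,3].$$
Fix $0<q_0<q_1<\pi$. The task is to go from $(q_0,0)$ to $(q_1,0)$. The energy $E=v^2/2+1-\cos q$ satisfies $dE=u\,dq$. In this section, constants may depend on $q_0$ and $q_1$, and $\tau\to0$.

### 4.1. Constant-acceleration interpolation

**Proposition 1.** With SOC1 and any parent rule, $\mathbb P(N\le c\tau^{-5})\to0$ for some $c>0$.

*Proof.* Fix $E_-<E_+$ strictly between the initial and goal energies. Choose $b\in(0,1/2)$ with $1-\cos b\le E_-/2$. Since $|\dot E|\le3\tau$, every solution has a time interval of length at least $c/\tau$ on which $E\in[E_-,E_+]$.

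Over bounded times the motion stays within $O(\tau)$ of a free oscillation. Free oscillations of these energies have bounded periods, and amplitudes exceeding $b$ by a fixed margin. So the interval contains at least $c/\tau$ disjoint crossings of the strip $|q|\le b$. During each of them, $v^2\ge E_-$.

On an admissible edge of constant acceleration, $\sin q$ varies by at most $2\tau$. Such an edge covers an angle of at most $4\tau$ within a crossing. Each crossing therefore contains $m=\lfloor c/\tau\rfloor$ consecutive whole edges, and each of these satisfies
$$|\Delta q|\le4\tau,\qquad|\Delta E|\le4\tau^2,\qquad v'^2\ge E_-.\tag{10}$$
Given $x$, the states $x'$ satisfying (10) have area at most $C\tau^3$, because $dq\,dv=dq\,dE/|v|$.

The nodes of a crossing are uniform samples, drawn at increasing iterations $i_0<\dots<i_m$. Consider all sequences of uniform samples that satisfy (10) at each step, with $i_0\le\tau^{-5}$ and $i_m-i_0\le H$. Their expected number is at most
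$$\tau^{-5}\binom Hm(C\tau^3)^m\le\tau^{-5}\left(\frac{3CH\tau^3}{m}\right)^m.$$
For $H=\lfloor c'\tau^{-4}\rfloor$ with $c'$ small, this is at most $\tau^{-5}2^{-m}\to0$. So with probability tending to one, either $N>\tau^{-5}$, or each of the $c/\tau$ crossings takes more than $H$ iterations. ∎

This proof uses only intermediate energies, so it also covers the full swing-up with $q_0=0$ and $q_1=\pi$.

### 4.2. Bezier interpolation with random duration

**Proposition 2.** Let $0<q_0<q_1<\pi$, and let all parents be tried. Then $\mathbb EN\le C\tau^{-4}\log(1/\tau)$ with $I_2$, and $\mathbb EN\le C\tau^{-5}\log(1/\tau)$ with SOC1.

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Apply the control $u=\frac\tau4\chi(t-t_*)\dot q$, under which the energy is nondecreasing.

As long as the energy does not exceed that of the goal, we have $|q|\le q_1$, $|\dot q|\le2$, $|u|\le\tau/2$ and $|\dot q|+|\sin q|\ge c$. Comparison with a free oscillation shows that the energy gains at least $c\tau$ per period while $\chi=1$.

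The final energy is continuous in $t_*$ and equals the initial energy for $t_*=-1$. So it equals the goal energy for some $t_*\le C/\tau$. Free motion then reaches $(q_1,0)$ within one period.

For small $\tau$, this trajectory satisfies Assumptions 1–3 with $\delta=\tau/2$, $L\le C/\tau$, and $K$ independent of $\tau$. Apply (5) with $n=1$, for $r=2$ and $r=1$. ∎

### 4.3. Comparison

On this task SOC1 has exponent exactly 5, while the Bezier curve $I_2$ has exponent at most 4. The two differ only by the Gaussian term in (3). The failure of Bezier curves reported in [1] concerns a fixed duration. With the duration (3), the same curves are asymptotically the faster of the two.

## 5. Conclusion

For fully actuated problems with a regular solution, we determined the order of the worst-case number of samples needed by exact model-free interpolation. A random quartic attains it. Every fixed closed formula loses a power of the clearance, and so does every cubic when $n\ge2$.

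The results have three limits. They count samples rather than running time, and the upper bounds try all parents. A logarithmic gap remains within the closed-form and cubic classes. Finally, the lower bounds are worst-case, so smaller classes, such as conservative systems or solutions of nonvanishing speed, may have smaller exponents.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Take an interval of length at most $1/(4K^2)$ in $[0,L]$. On it, $\dot\gamma$ and $\ddot\gamma$ each vary by at most $1/(4K)$. At its left endpoint, one of them has norm at least $1/(2K)$. So throughout the interval, either
$$\|\dot\gamma\|\ge\frac1{4K},\qquad\text{or}\qquad\|\dot\gamma(t_1)-\dot\gamma(t_2)\|\ge\frac{|t_1-t_2|}{4K}\ \text{ for all }t_1,t_2.$$

(a) Apply this to $J$. In the first case, $\|\dot\gamma(t)+\dot\gamma(t')\|\ge1/(2K)-3Kh$, so the set is empty for small $h$. In the second case, any two of its points differ by at most $4K\cdot2h/(64K)=h/8$.

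(b) Cover $[0,L]$ by at most $CL$ such intervals. One of the first kind contributes at most $C/h$. On one of the second kind, let $t_*$ minimize $\|\dot\gamma\|$. Then $2\|\dot\gamma(t)\|\ge|t-t_*|/(4K)$, and a harmonic sum bounds its contribution by $Ch^{-1}\log(1/h)$. ∎

**Proof of Lemma 2.** (a) Let $Y(\sigma)$ be the Taylor polynomial of degree four of $\gamma(t+\sigma)$. Its jet is within $Ch^3$ of that of $\gamma$. The quartic $Q_{T,s}-Y$ has end values $O(\varepsilon h^2+h^5)$, end slopes $O(\varepsilon h+h^4)$, and fourth derivative $s-\gamma^{(4)}(t)$. These five data determine a quartic linearly. After rescaling $[0,T]$ to $[0,1]$, equivalence of norms gives
$$\|(Q_{T,s}-Y)^{(k)}\|\le Ch^{2-k}\big(\varepsilon+h^3+h^2\|s-\gamma^{(4)}(t)\|\big),\qquad k=0,1,2.$$

(b) The trapezoidal rule for $\int\dot\gamma$ gives $\|T\bar v-\Delta q\|\le C(h^3+\varepsilon h^2)\le Ch^3$. Since $T_0\bar v$ is the orthogonal projection of $\Delta q$ onto the line spanned by $\bar v$,
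$$|T-T_0|\,\|\bar v\|\le Ch^3,\qquad\|T_0\bar v-\Delta q\|\le Ch^3.$$
The first inequality gives $|T-T_0|\le Ch^2$. Hence $T_0\ge h/4$ and $|\xi|=|T-T_0|\,\|\bar v\|/T_0^3\le C$.

By (2), the second inequality shows that the acceleration of $Q_{T_0,0}$ is $\Delta v/T_0+O(h)$. Since $\Delta v=T\ddot\gamma(t)+O(h^2)$, this equals $\ddot\gamma(t)+O(h)$. Integration gives the bounds on velocity and position. ∎

**Proof of Lemma 3.** Let $D_0$ be the bin of $y_0$. Let $D_i$ be the bin of $y_i$ if this respects the parity condition, and let $D_i=D_{i-1}$ otherwise. We show by induction that $D_i$ contains $y_i$ or $y_{i-1}$. This is clear if $y_{i-1}\in D_{i-1}$.

Otherwise, the move to the bin $D'$ of $y_{i-1}$ was refused at step $i-1$, and $y_{i-2}\in D_{i-1}$. Every bin has length at least $\sqrt{2\pi}\,4^{-\ell}>2\cdot4^{-\ell}$. So $D'$ is adjacent to $D_{i-1}$, and $y_i\in D_{i-1}\cup D'$. The two words differ in one position. That position has the parity of $i-1$, since the move was refused. Both bins are therefore allowed at step $i$, and $y_i\in D_i$. ∎

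**Proof of Lemma 4.** Let $L=1/16$. For $\theta\in[1,2]^{4n}$, let $\zeta_\theta$ solve $\ddot q=P_\theta(\dot q_1)$ from rest at the origin. The coordinates of $P_\theta$ lie in $[1,8]$ on $[0,1]$. So $\zeta_\theta$ exists on $[0,L]$, and its velocity coordinates lie in $[t,8t]$.

Let $\theta^*=(1,\dots,1)$. Take a smooth $\chi$ equal to 1 on $[0,L/2]$ and to 0 near $L$, and put
$$\gamma_\theta=\chi\zeta_\theta+(1-\chi)\zeta_{\theta^*}.$$
All these trajectories end at the final state of $\zeta_{\theta^*}$, which we take as $x_{\rm goal}$. For small $\eta$ and $\theta\in\Theta$, they are uniformly $C^5$-close to $\zeta_{\theta^*}$. In particular, their acceleration coordinates lie in $[1/2,9]$ and their states lie in $[0,9/16]^{2n}$.

The first velocity coordinate of $\gamma_\theta$ therefore has a smooth inverse. Define $F_\theta$ on its range by $F_\theta(\dot\gamma_{\theta,1}(t))=\ddot\gamma_\theta(t)$. Then $F_\theta=P_\theta$ on $[0,1/32]$, and $F_\theta=P_{\theta^*}$ near the right end of the range. Extend $F_\theta$ to the left by $P_\theta$ and to the right by $P_{\theta^*}$. This gives (a).

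The system has the form (1), with $\mathbf M$ the identity, $\mathbf g=-\theta_0$, and the smooth matrix $\mathbf C=-\dot q_1^{-1}(F_\theta(\dot q_1)-\theta_0)\,e_1^{\top}$. The trajectory $\gamma_\theta$ has control $u=0$ and stays at distance at least $7/16$ from the boundary of $\mathcal X$. All bounds are uniform in $\theta$, which gives (b). ∎
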